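\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Id}{\mathrm{Id}}

\title{Spectral Approximate Inference with Outliers of Both Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partition function of a pairwise binary graphical model (GM) can be approximated in polynomial time when its coupling matrix has constant rank and polynomially bounded entries, and also when its spectrum fits in an interval of length $1-\delta$. For sums of two such matrices, the best general algorithm known takes time exponential in the magnitude of the negative outlying eigenvalues. We remove this exponential dependence. With $r$ outliers, none more than $\lambda$ below the interval, we approximate the partition function on $n$ variables to relative error $\varepsilon$ in randomized time $(n(2+\lambda))^{O_\delta(r+1)}\,\widetilde O(\varepsilon^{-2})$. The eigenvectors, the external field and the magnitude of the positive outliers are unrestricted. Unless $\mathsf{NP}=\mathsf{RP}$, the interval cannot be lengthened beyond one and $\lambda$ cannot be replaced by its logarithm. The main step is an approximation scheme for high-temperature GMs conditioned on an arbitrary linear equation over a small abelian group.
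\end{abstract}

\section{Introduction}

A pairwise binary graphical model (GM), or Ising model, gives $x\in\{-1,1\}^n$ the weight $\exp(\inp\theta x+\frac12x^TJx)$. Likelihoods, marginals and samples can all be obtained from sums of these weights, called partition functions. Such sums are hard to approximate in general, so one looks for properties of the coupling matrix $J$ that make them tractable.

Two such properties are spectral. The first is low rank. Park, Yang, Yun and Shin \cite{park} quantize the projections of $x$ on the eigenvectors and run a dynamic program. For rank $r$, they reach relative error $\varepsilon$ in deterministic time $O(r(1+\|J\|)/\varepsilon)^r\,n^{2r+1}$. The second is a narrow spectrum. If all eigenvalues lie in an interval of length $1-\delta$, which may be shifted to $[0,1-\delta]$, then Glauber dynamics mixes rapidly \cite{bb,ekz,ajkpv}. For any fixed length above one, the problem is NP-hard \cite{gkk}.

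Koehler, Lee and Risteski \cite{klr}, whose work is the closest to ours, consider a narrow bulk together with a few outliers. If $r_+$ eigenvalues exceed $1-\delta$ and the negative eigenvalues are $-\lambda_1,\dots,-\lambda_{r_-}$, their running time is
\begin{equation}\label{eq:klr}
(n\|J\|)^{O(r_++1)}\exp\big(O((\lambda_1+\dots+\lambda_{r_-})/\delta)\big)\,\varepsilon^{-2}.
\end{equation}
This is polynomial only for negative eigenvalues of size $O(\log n)$, so it does not contain the result of \cite{park}. Later work treats one large negative term $-uu^T$ of a special form. Anari, Koehler and Vuong \cite{akv} allow $u$ to be any multiple of the all-ones vector, and Mikulincer and Sohn \cite{ms} allow any $u$ with $\|u\|_\infty\le n^{-\Omega(1)}$. To our knowledge, no polynomial-time algorithm was known even for a general bulk plus a single term $-uu^T$ with $u\in\{1,2,3\}^n$.

\medskip\noindent{\bf Contribution.}
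We replace \eqref{eq:klr} by
\[
\big(n(2+\lambda)\big)^{O(r_+)+O_\delta(r_-+1)}\,\widetilde O(\varepsilon^{-2}),\qquad \lambda=\max(0,-\lambda_{\min}(J)),
\]
with no assumption on the eigenvectors or the field (Theorem \ref{thm:main}). The dependence on the negative eigenvalues drops from exponential to polynomial, and the dependence on the size of the positive ones disappears. For a constant number of outliers and polynomial $\lambda$, this is a fully polynomial randomized approximation scheme (FPRAS). It covers every GM for which \cite{park} gives an approximation scheme, and it continues to apply after any matrix of spectral width $1-\delta$, possibly of full rank, is added.

Following \cite{park}, we quantize the negative directions. This leaves a high-temperature GM restricted by a linear equation over a finite abelian group. The equation can have exponentially small probability and can force strong correlations, and the bulk interactions rule out dynamic programming. We give an FPRAS for every such constrained GM, in time polynomial in $n$ and the order of the group (Theorem \ref{thm:constrained}). The new ingredient is a structural fact. Split the variables at random into a constant number of blocks and reveal the contribution of each block to the equation. The conditional distribution is then sub-Gaussian in all directions at once, up to a polynomial factor.

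The result is theoretical. Unlike the scheme of \cite{park}, ours is randomized, and its exponent is large and grows as $\delta\to0$. The earlier algorithms remain preferable in practice where they apply.

\section{Spectral Inference for GMs with Few Outliers}\label{sec:outliers}

Let $\Omega=\{-1,1\}^n$. For $\theta\in\R^n$ and a symmetric $J\in\R^{n\times n}$, define
\[
Z(\theta,J)=\sum_{x\in\Omega}\exp\Big(\inp\theta x+\tfrac12x^TJx\Big).
\]
The matrix $A$ of \cite{park} is $J/2$. Adding a diagonal matrix $D$ to $J$ multiplies $Z$ by $e^{\mathrm{Tr}(D)/2}$, so everything below may be applied to $J+D$ for any given $D$. Fix $\delta\in(0,1]$ and write
\begin{equation}\label{eq:split}
J=J_0+U^TU-V^TV,\qquad 0\preceq J_0\preceq(1-\delta)\Id,\qquad \|V\|^2\le\lambda,
\end{equation}
where $U$ has $r_+\le n$ rows and $V$ has $r_-\le n$ rows. The spectral decomposition gives such a splitting, in which $r_+$ counts the eigenvalues above $1-\delta$, $r_-$ counts the negative ones, and $\lambda=\max(0,-\lambda_{\min}(J))$. Any other splitting of this form may be used as well.

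Norms are Euclidean or operator norms. As in \cite{park}, time is the number of operations on real numbers. We allow elementary functions, spectral decompositions at polynomial cost, and uniform and Gaussian random numbers. We write $\ell_\varepsilon$ for a factor $\log^{O(1)}(2/\varepsilon)$ with an absolute exponent.

\subsection{Overall Approach: From Outliers to Constraints}

Let $G$ be an abelian group of order $M$, given as a product of cyclic groups, and let $g_1,\dots,g_n,b\in G$. For $S\subseteq[n]$, put $\sigma_S(x)=\sum_{i\in S}x_ig_i$, and let $\sigma=\sigma_{[n]}$. A \emph{constrained GM} has the partition function
\[
Z(\theta,J;b)=\sum_{x\in\Omega:\ \sigma(x)=b}\exp\Big(\inp\theta x+\tfrac12x^TJx\Big).
\]
When this sum is nonempty, $\mu_{\theta,J;b}$ denotes the corresponding distribution.

We will approximate $Z(\theta,J)$ by a short sum of constrained partition functions with coupling matrix $J_0$. A crude approximation is enough, by the following result of Sinclair and Jerrum \cite{sj}.

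\begin{claim}\label{clm:boost}
Let $w:\Omega\to[0,\infty)$ have total weight $Z>0$. For a prefix $p\in\{-1,1\}^j$, let $Z_p$ be the total weight of its extensions. Suppose that in time $\mathcal T$ one can evaluate $w$, and can produce for any $p$ a number that lies in $[Z_p/R,RZ_p]$ with probability at least $3/4$. Then one can sample from $w/Z$ within total variation distance $\varepsilon$ in time $(2nR)^{O(1)}\mathcal T\ell_\varepsilon$. One can also estimate $Z$ to relative error $\varepsilon$, with probability at least $3/4$, in time $(2nR)^{O(1)}\mathcal T\varepsilon^{-2}\ell_\varepsilon$.
\end{claim}

All proofs, including a short one of Claim \ref{clm:boost}, are in the supplementary material. We use freely that a median of $O(\log(1/\eta))$ independent runs lowers the failure probability of an estimate to $\eta$.

\subsection{How to Remove the Outliers}

{\bf Positive outliers.}
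As in \cite{klr}, we trade $U^TU$ for a family of external fields. Instead of placing a grid over all possible values of $Ux$, we place one around each of a few candidates for the maximum of the energy. This makes the cost independent of $\|U\|$.

\begin{claim}\label{clm:positive}
In time $(n(2+\lambda))^{O(r_++1)}$ one can list a set $\mathcal N\subset\R^{r_+}$ of size $(n(2+\lambda))^{O(r_+)}$ such that
\[
\tfrac12e^{-r_+/8}Z(\theta,J)\le\sum_{z\in\mathcal N}e^{-\|z\|^2/2}Z(\theta+U^Tz,\,J_0-V^TV)\le|\mathcal N|\,Z(\theta,J).
\]
\end{claim}

\noindent{\bf Negative outliers.}
Here we use the quantization idea of \cite{park}. Let $h=n^{-3}(1+\lambda)^{-1}$ and $q=\lceil2n^4(1+\lambda)^2\rceil$. Round each entry of $V/h$ to a nearest integer, and let $g_i$ be the $i$-th column of the result, viewed in $G=\mathbb Z_{2q+1}^{r_-}$. Identify $G$ with $\{-q,\dots,q\}^{r_-}$.

\begin{claim}\label{clm:negative}
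For every $\theta$, the sum $\sum_{b\in G}e^{-h^2\|b\|^2/2}Z(\theta,J_0;b)$ is within a factor $e$ of $Z(\theta,J_0-V^TV)$.
\end{claim}

\subsection{Provable Guarantee}

\begin{alg}[Crude inference for GMs with few outliers]\label{alg:outliers}\mbox{}
\begin{enumerate}
\item Construct $\mathcal N$, $G$ and $g_1,\dots,g_n$ as above.
\item For all $z\in\mathcal N$ and $b\in G$, compute an estimate $\widehat Z_{z,b}$ of $Z(\theta+U^Tz,J_0;b)$ within a factor $2$, with failure probability at most $1/(4|\mathcal N||G|)$, by the method of Section \ref{sec:constrained}.
\item Output $\sum_{z,b}\exp(-\|z\|^2/2-h^2\|b\|^2/2)\,\widehat Z_{z,b}$.
\end{enumerate}
\end{alg}

Using Algorithm \ref{alg:outliers} as the estimator in Claim \ref{clm:boost} gives our main result.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and constants $C_\delta\le\exp(O(\log^2(2/\delta)))$ with the following property. Let $J$ satisfy \eqref{eq:split}, let $\theta\in\R^n$ and let $\varepsilon\in(0,1/2)$. A randomized algorithm outputs $\widehat Z$ such that
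\[
(1-\varepsilon)Z(\theta,J)\le\widehat Z\le(1+\varepsilon)Z(\theta,J)
\]
with probability at least $3/4$, in time
\[
\big(n(2+\lambda)\big)^{Cr_++C_\delta(r_-+1)}\,\varepsilon^{-2}\ell_\varepsilon .
\]
The GM can be sampled within total variation distance $\varepsilon$ in the same time without the factor $\varepsilon^{-2}$.
\end{theorem}

Two features of the theorem are necessary unless $\mathsf{NP}=\mathsf{RP}$. The bound $1-\delta$ cannot be raised to a constant above one, even without outliers \cite{gkk}. The sampling time cannot be polynomial in $n$ and $\log(2+\lambda)$, even for $J=-uu^T$ \cite[Theorem 1.2]{klr}.

\section{Spectral Inference for Constrained GMs}\label{sec:constrained}

It remains to approximate $Z(\theta,J;b)$ when $0\preceq J\preceq(1-\delta)\Id$.

\subsection{Overall Approach: From Weak to Strong Couplings}

For $J=0$, the dynamic program of \cite{park} is exact. Start from $t_0(a)=\mathbf 1[a=0]$ and compute
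\begin{equation}\label{eq:dp}
t_i(a)=e^{\theta_i}t_{i-1}(a-g_i)+e^{-\theta_i}t_{i-1}(a+g_i),\qquad a\in G.
\end{equation}
Then $Z(\theta,0;b)=t_n(b)$. This also decides whether a constraint can be satisfied.

We then add the couplings in a constant number of stages. For symmetric $B$ and a standard Gaussian vector $\xi$, the Hubbard--Stratonovich identity states that
\begin{equation}\label{eq:hs}
Z(\theta,J+B^2;b)=\E\,Z(\theta+B\xi,J;b).
\end{equation}
An algorithm for $J$ evaluates the integrand of this $n$-dimensional integral. Without the constraint, the integrand times the Gaussian density is log-concave in our range of couplings, an observation that goes back to \cite{bb}. With the constraint it can have many modes. We therefore split the sum into polynomially many pieces and integrate each piece separately.

\subsection{How to Split and How to Integrate}

{\bf Choice of the pieces.}
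For a distribution $\nu$ on a hypercube with mean $m$, and for $c>0$, define the \emph{defect}
\[
\Delta_c(\nu)=\max_{v}\Big\{\log\E_{x\sim\nu}e^{\inp v{x-m}}-\frac c2\|v\|^2\Big\}\ \ge0.
\]
Thus $\nu$ is sub-Gaussian with variance proxy $c$, up to the factor $e^{\Delta_c(\nu)}$. Set
\begin{equation}\label{eq:param}
k=\lceil40/\delta\rceil,\qquad K=k^4,\qquad L=(2k+1)K^2\log M.
\end{equation}
A map $T:[n]\to[K]$ partitions the variables into $K$ blocks. The \emph{label} of $x$ is
\[
a_T(x)=\big(\sigma_{T^{-1}(1)}(x),\dots,\sigma_{T^{-1}(K)}(x)\big)\in G^K.
\]
Write $\mu^{T,a}$ for the distribution $\mu$ conditioned on $a_T(x)=a$. If $\mu$ is a constrained GM over $G$, then $\mu^{T,a}$ is a constrained GM over $G^K$: place $g_i$ in coordinate $T(i)$.

In the next two claims, $T$ is uniformly random, $X\sim\mu$ is independent of $T$, and $\theta$ is arbitrary.

\begin{claim}\label{clm:product}
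If $\mu=\mu_{\theta,0;b}$, then $\E\,\Delta_{1+\delta/2}\big(\mu^{T,a_T(X)}\big)\le L$.
\end{claim}

Claim \ref{clm:product} is the core of the paper. Its bound does not depend on $n$ or $\theta$, and its variance proxy is arbitrarily close to that of independent spins. The second feature lets us extend it to the whole high-temperature range.

\begin{claim}\label{clm:ising}
If $\mu=\mu_{\theta,J;b}$ with $0\preceq J\preceq(1-\delta)\Id$, then $\E\,\Delta_{2/\delta}\big(\mu^{T,a_T(X)}\big)\le L$.
\end{claim}

\noindent{\bf Integration of a piece.}
Let $w:\Omega\to[0,\infty)$ be nonzero, and let $B$ be symmetric with $\|B\|\le1$. Define
\begin{equation}\label{eq:F}
F(y)=\log\sum_xw(x)e^{\inp{By}x},\qquad \nu_y(x)=w(x)e^{\inp{By}x-F(y)},\qquad \mathcal I=\sum_xw(x)e^{\|Bx\|^2/2}.
\end{equation}
Let $\pi$ be the distribution with density $e^F/\mathcal I$ with respect to the standard Gaussian measure.

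\begin{claim}\label{clm:integrate}
Suppose there are oracles that, for any $y$, return $e^{F(y)}$ and sample from $\nu_y$ within total variation distance $1/(4\sqrt n)$. Given $\Lambda\ge0$, an algorithm with $(2n)^{O(1)}e^{8\Lambda}$ operations and oracle calls outputs $\widehat{\mathcal I}\ge0$ such that:
\begin{enumerate}
\item[(a)] $\E\widehat{\mathcal I}=\mathcal I$;
\item[(b)] if $c\|B\|^2\le1/4$ and $\E_{Y\sim\pi}\Delta_c(\nu_Y)\le\Lambda$ for some $c>0$, then $\Pr[\widehat{\mathcal I}\ge\mathcal I/4]\ge0.99$.
\end{enumerate}
If the returned values of $e^F$ are only correct within a factor $2$, then $\widehat{\mathcal I}$ changes by at most a factor $2$.
\end{claim}

The estimator simulates a stochastic localization process \cite{eldan13} with approximate means, as in \cite{ams}, and corrects it by importance weights. Reweighted localization was used for the Sherrington--Kirkpatrick model in \cite{dlss}. What we add is that a bound on the average defect suffices, without log-concavity or rapid mixing.

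\subsection{Intuition for Claim \ref{clm:product}}

The equation $x_1+\dots+x_{n-1}=(n-1)x_n$ has only the two constant solutions. A constrained product measure can therefore have variance $n$ in a unit direction. However, the partial sum over any nonempty proper block tells the two solutions apart.

In general, solutions with the same partial sums can exchange blocks and remain solutions, with the same product of weights. If conditioning on a label left distant alternatives with substantial probability, these could be recombined in so many ways that the total probability would exceed one. The proof expresses this count through relative entropy. The difficulty is that the worst direction $v$ depends on the partition, so we recombine along a second, independent partition.

Exchanging coordinates between replicas is the basic move of recombination dynamics \cite{cs}. Removing correlations by revealing a little information is the idea behind pinning lemmas and low-entropy decompositions \cite{montanari,rt,eldan20}. Those results control covariances, whereas we need exponential moments in every direction.

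\subsection{Provable Guarantee}

Suppose constrained GMs with $0\preceq J\preceq(1-\delta)\Id$ can be counted and sampled over every group. The following procedure then handles $0\preceq J'\preceq(1-\frac78\delta)\Id$.

\begin{alg}[One stage of inference for constrained GMs]\label{alg:stage}\mbox{}
\begin{enumerate}
\item Set $J=\frac{1-\delta}{1-7\delta/8}J'$ and $B=(J'-J)^{1/2}$. Take $K$ and $L$ from \eqref{eq:param}.
\item Draw $T:[n]\to[K]$ uniformly. Using \eqref{eq:dp} over $G^K$, list the labels of all solutions of $\sigma(x)=b$.
\item For each listed label $a$, compute $\widehat{\mathcal I}_a$ by Claim \ref{clm:integrate}, with $\Lambda=20L$ and
\[
w_a(x)=\exp\big(\inp\theta x+\tfrac12x^TJx\big)\mathbf 1[a_T(x)=a].
\]
Answer the oracle calls with the algorithms for $J$ over $G^K$.
\item Output $\sum_a\widehat{\mathcal I}_a$.
\end{enumerate}
\end{alg}

We show that the output is within a factor $32$ of $Z(\theta,J';b)$ with probability at least $3/4$. Claim \ref{clm:boost} restores full accuracy before the next stage.

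\begin{theorem}\label{thm:constrained}
There are constants $C'_\delta\le\exp(O(\log^2(2/\delta)))$ with the following property. For every constrained GM with $0\preceq J\preceq(1-\delta)\Id$ over a group of order $M$, one can estimate $Z(\theta,J;b)$ to relative error $\varepsilon$, with probability at least $3/4$, in time $(2nM)^{C'_\delta}\varepsilon^{-2}\ell_\varepsilon$. If the constraint is satisfiable, one can sample from $\mu_{\theta,J;b}$ within total variation distance $\varepsilon$ in time $(2nM)^{C'_\delta}\ell_\varepsilon$.
\end{theorem}

Summing over $b$ gives an FPRAS for high-temperature GMs under any constant number of linear equations, inequalities or congruences whose coefficients and moduli are polynomially bounded integers.

\section{Conclusion}

We have shown that the low-rank and the narrow-spectrum conditions can be combined without losing polynomial running time, whatever the signs and directions of the outliers. Two questions remain: whether the exponent can be made independent of $\delta$, and whether the scheme can be made deterministic.

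\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

We write $I(\cdot\,;\cdot)$ for mutual information, and use three standard inequalities.
\begin{itemize}
\item \emph{Entropy inequality:} $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$.
\item \emph{Hoeffding's lemma:} a centered random variable $\Psi$ with values in an interval of length $2s$ satisfies $\E e^\Psi\le e^{s^2/2}$.
\item \emph{Pr\'ekopa--Leindler:} if $t\in(0,1)$ and nonnegative measurable functions satisfy $f((1-t)y+ty')\ge f_0(y)^{1-t}f_1(y')^t$ for all $y,y'\in\R^n$, then $\int f\ge(\int f_0)^{1-t}(\int f_1)^t$.
\end{itemize}

\section{Proof of Claim \ref{clm:boost}}

This is the argument of \cite{sj}. Suppose first that all estimates are in range. Consider the tree of prefixes $p$ with $Z_p>0$. Give the edge above $p$ the estimate of $Z_p$ as its weight, using the exact value at the leaves. Run the lazy weighted random walk from the root. Each weight is computed when first needed and then stored.

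Call the sum of the weighted degrees in a set of vertices its volume. The whole tree has volume at most $2nRZ$, the leaves have volume $Z$, and the root has volume at least $Z/R$. So the stationary distribution gives mass at least $1/(2nR^2)$ to the root and at least $1/(2nR)$ to the leaves, on which it is proportional to $w$.

The subtree at a nonroot vertex $p$ has volume at most $2nRZ_p$, and the edge above it has weight at least $Z_p/R$. A set avoiding the root is covered by the subtrees at its topmost vertices, and the edges above those vertices leave the set. One side of every cut avoids the root, so the conductance is $\Omega(1/(nR^2))$. By Cheeger's inequality, the walk is within distance $\eta$ of stationarity after $(2nR)^{O(1)}\log(2/\eta)$ steps. Take $\eta$ to be a small constant times $\varepsilon/(nR)$, make $O(nR\log(2/\varepsilon))$ independent runs, and output the first endpoint that is a leaf. The error is at most $\varepsilon/2$.

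For random estimates, take medians so that all the estimates used are in range except with probability $\varepsilon/2$. Outside that event, the execution can be coupled with one in which every estimate is conditioned to be in range.

The same sampler works below any prefix. To count, descend from the root to a leaf $x$, each time choosing the child that is more frequent in a batch of samples. With $O(n^2\varepsilon^{-2}\log(2n))$ samples per level, all $n$ conditional probabilities along the path are estimated to relative error $\varepsilon/(4n)$ with probability at least $0.9$. It suffices that each sample has total variation error $(\varepsilon/2n)^{O(1)}$. Finally, $Z$ equals $w(x)$ divided by the product of these probabilities. \qed

\section{Proof of Claim \ref{clm:positive}}

If $r_+=0$, take $\mathcal N=\{0\}$. Otherwise let $d=r_+$ and $J_1=J_0-V^TV$, and put
\[
H(x)=\inp\theta x+\tfrac12\|Ux\|^2,\qquad \Gamma=n(1+\lambda)+(n+1)\log2.
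\]
Call $x$ relevant if $H(x)\ge\max_\Omega H-\Gamma$. Since $|\frac12x^TJ_1x|\le n(1+\lambda)/2$, the other points have total weight at most
\[
2^ne^{\max H-\Gamma+n(1+\lambda)/2}=\tfrac12e^{\max H-n(1+\lambda)/2}\le\tfrac12Z(\theta,J).
\]

Let $u_i$ be the columns of $U$. The hyperplanes $\{z:\theta_i+\inp{u_i}z=0\}$ with $u_i\ne0$ cut $\R^d$ into at most $(n+1)^d$ open cells. Each cell has a sign vector $s=\mathrm{sign}(\theta+U^Tz)\in\Omega$, with the convention $\mathrm{sign}(0)=1$. We list these vectors by inserting the hyperplanes one at a time. Each candidate cell is tested by a linear program in $d+1$ variables, which takes $(d+1)^{O(d)}n$ operations \cite{cm}. Define
\[
\mathcal N=\big\{Us+\zeta:\ s\text{ is listed},\ \zeta\in\mathbb Z^d,\ \|\zeta\|_\infty\le\sqrt{2\Gamma}+1\big\}.
\]
This set has the stated size and can be listed in the stated time.

Let $x$ be relevant, and let $s$ be the sign vector of a cell whose closure contains $Ux$. Then $s$ maximizes $\inp{\theta+U^TUx}{\cdot}$ on $\Omega$, so
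\[
\Gamma\ge H(s)-H(x)=\inp{\theta+U^TUx}{s-x}+\tfrac12\|Us-Ux\|^2\ge\tfrac12\|Us-Ux\|^2.
\]
Hence some $z\in\mathcal N$ has $\|z-Ux\|^2\le d/4$. The sum in the claim equals
\[
\sum_{x\in\Omega}e^{\inp\theta x+\frac12x^TJx}\sum_{z\in\mathcal N}e^{-\|z-Ux\|^2/2}.
\]
The inner sum is always at most $|\mathcal N|$, and it is at least $e^{-d/8}$ for relevant $x$. \qed

\section{Proof of Claim \ref{clm:negative}}

Let $\widehat V$ be the rounded matrix. For $x\in\Omega$, we have $\|Vx\|_\infty\le\sqrt{\lambda n}$ and $\|Vx-h\widehat Vx\|_\infty\le hn/2$. Thus $\|\widehat Vx\|_\infty\le\sqrt{\lambda n}/h+n/2\le q$, and the representative of $\sigma(x)$ is $\widehat Vx$ itself. Moreover,
\[
\tfrac12\Big|\|Vx\|^2-h^2\|\widehat Vx\|^2\Big|\le\frac{r_-}2\cdot\frac{hn}2\Big(2\sqrt{\lambda n}+\frac{hn}2\Big)\le1.
\]
So the weights of $x$ in the two sums differ by at most a factor $e$. \qed

\section{Proof of Claim \ref{clm:product}}

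Put $c=1+\delta/2$, $\rho=1/K=k^{-4}$, $L_0=2k\log M$ and $L_1=(2k+1)\log M$. For $S\subseteq[n]$ and an attainable value $a\in G$, let $P_{S,a}$ be the distribution on $\{-1,1\}^S$ proportional to $e^{\inp{\theta_S}{x_S}}\mathbf 1[\sigma_S(x)=a]$.

The distribution $\mu^{T,a_T(X)}$ is the product of $P_{S,\sigma_S(X)}$ over the $K$ blocks $S$, and the defect is additive over products. Each block contains every index independently with probability $\rho$, and is independent of $X$. Since $L=KL_1/\rho$, it suffices to prove for one such set $S$ that
\begin{equation}\label{eq:oneblock}
\bar\Delta:=\E\,\Delta_c(P_{S,a})\le L_1/\rho,\qquad\text{where } a=\sigma_S(X).
\end{equation}

\paragraph{Step 1: the worst tilt.}
Let $m$ be the mean of $P_{S,a}$, and fix a maximizer $v=v(S,a)$ in the definition of $\Delta_c(P_{S,a})$. Extend both vectors by zero outside $S$. Let $Q_{S,a}\propto e^{\inp vx}P_{S,a}$. The first-order condition for $v$ says that $Q_{S,a}$ has mean $m+cv$. In particular $\|v\|_\infty\le2$, and
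\begin{equation}\label{eq:klQ}
\KL(Q_{S,a}\|P_{S,a})=c\|v\|^2-\log\E_{P_{S,a}}e^{\inp v{x-m}}=\frac c2\|v\|^2-\Delta_c(P_{S,a}).
\end{equation}
Let $\alpha=\E\|v\|^2$. By \eqref{eq:klQ}, we have $\bar\Delta\le c\alpha/2\le\alpha$. So \eqref{eq:oneblock} follows once we show $\rho\alpha\le L_1$.

Define $X'$ by keeping $X$ outside $S$ and drawing $X'_S$ afresh from $Q_{S,a}$. Then $\sigma(X')=b$ and
\begin{equation}\label{eq:gain}
\E\inp v{X'-X}=c\alpha.
\end{equation}
Given $(S,a)$, the law of $X$ is $\mu(\cdot\mid\sigma_S=a)=P_{S,a}\otimes P_{S^c,b-a}$, and the law of $X'$ is $Q_{S,a}\otimes P_{S^c,b-a}$. The relative entropy of the first with respect to $\mu$ is $-\log\mu(\sigma_S=a)$, whose mean is at most $\log M$. That of the second is larger by \eqref{eq:klQ}. For $Y\in\{X,X'\}$, let $\kappa_Y=\E\,\KL(\Law(Y\mid v)\|\mu)$. Since $v$ is a function of $(S,a)$, convexity of relative entropy gives
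\begin{equation}\label{eq:kappa}
\kappa_X\le\log M,\qquad \kappa_{X'}\le c\alpha/2+\log M.
\end{equation}

\paragraph{Step 2: replicas.}
Let $\omega=(S,X,X')$. Draw a uniform map $\tau:[n]\to\mathbb Z_k$ independently of $\omega$, and record
\[
\chi=\big(\sigma_{\tau^{-1}(t)}(X),\ \sigma_{\tau^{-1}(t)}(X')\big)_{t\in\mathbb Z_k}\in G^{2k}.
\]
Given $(\tau,\chi)$, draw $\omega^j$ for $j\in\mathbb Z_k$ independently from $\Law(\omega\mid\tau,\chi)$. Superscripts on $S,a,m,v,X,X'$ denote the corresponding functions of $\omega^j$. The replicas are exchangeable, each has the law of $\omega$, and all have the same partial sums $\chi$. By data processing,
\begin{equation}\label{eq:mi}
I(\omega^1;\omega^2)\le I(\omega;\tau,\chi)=I(\omega;\chi\mid\tau)\le L_0.
\end{equation}
We split \eqref{eq:gain} as
\begin{equation}\label{eq:three}
c\alpha=\E\inp{v^1}{X'^1-X'^2}+\E\inp{v^1}{X'^2-X^2}+\E\inp{v^1}{X^2-X^1}.
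\end{equation}

\paragraph{Step 3: the outer terms, by recombination.}
Let $W=\alpha+(k-1)\E\sum_i|v^1_i|\,|v^2_i|$. We show that, for $Y\in\{X,X'\}$,
\begin{equation}\label{eq:exchange}
\big|\E\inp{v^1}{Y^1-Y^2}\big|\le\frac k{k-1}\sqrt{2W(\kappa_Y+L_0)}.
\end{equation}
Consider the reference distribution $\mathcal R=\Law(\tau)\otimes(\Law(v)\otimes\mu)^{\otimes k}$. By convexity, conditional independence and \eqref{eq:mi},
\begin{align}
\KL\big(\Law(\tau,(v^j,Y^j)_j)\,\|\,\mathcal R\big)
&\le k\,\E\,\KL\big(\Law(v,Y\mid\tau,\chi)\,\|\,\Law(v)\otimes\mu\big)\notag\\
&=k\big(\kappa_Y+I(v,Y;\tau,\chi)\big)\le k(\kappa_Y+L_0).\label{eq:klrep}
\end{align}
Recombine the replicas by setting $\widetilde Y^j_i=Y_i^{j+\tau(i)}$. Because the replicas share their partial sums,
\[
\sigma(\widetilde Y^j)=\sum_t\sigma_{\tau^{-1}(t)}(Y^{j+t})=\sum_t\sigma_{\tau^{-1}(t)}(Y^{j})=b.
\]
Also $\sum_j\widetilde Y^j=\sum_jY^j$. Since $\mu(x)\propto e^{\inp\theta x}$ on $\{\sigma=b\}$, it follows that $\prod_j\mu(\widetilde Y^j)=\prod_j\mu(Y^j)$. Thus the map $(\tau,(v^j,Y^j)_j)\mapsto(\tau,(v^j,\widetilde Y^j)_j)$ is injective and preserves the $\mathcal R$-probability of every outcome that can occur. Hence \eqref{eq:klrep} also holds with $\widetilde Y^j$ in place of $Y^j$.

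Now consider the statistic
\[
\Psi=\sum_{i=1}^n\sum_{j}v_i^j\Big(\widetilde Y_i^{j-\tau(i)}-\frac1k\sum_l\widetilde Y_i^l\Big)
\]
as a function of $(\tau,(v^j,\widetilde Y^j)_j)$. Under the true law, it equals $\sum_j\inp{v^j}{Y^j-\frac1k\sum_lY^l}$ and has mean $(k-1)\E\inp{v^1}{Y^1-Y^2}$. Under $\mathcal R$, condition on everything except $\tau$. The $n$ summands are then independent and centered, and the $i$-th lies in an interval of length $2\sum_j|v^j_i|$. Hoeffding's lemma gives, for all $s\in\R$,
\[
\E_{\mathcal R}\exp\Big(s\Psi-\frac{s^2}2\sum_i\Big(\sum_j|v_i^j|\Big)^2\Big)\le1.
\]
Under the true law, $\sum_i(\sum_j|v_i^j|)^2$ has mean $kW$. The entropy inequality therefore yields
\[
s(k-1)\E\inp{v^1}{Y^1-Y^2}\le k(\kappa_Y+L_0)+s^2kW/2.
\]
Optimizing over $s$ proves \eqref{eq:exchange}.

\paragraph{Step 4: the middle term, by sparsity.}
Let $u$ agree with $v^1$ on $S^2$ and vanish elsewhere. If $S^2$ were independent of $v^1$, then $\|v^1\|_\infty\le2$ and the bound $e^t-1\le2t$ on $[0,1]$ would give
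\[
\E\big[e^{\|u\|^2/4}\mid v^1\big]=\prod_i\Big(1+\rho\big(e^{(v_i^1)^2/4}-1\big)\Big)\le e^{\rho\|v^1\|^2/2}.
\]
The true law of $(v^1,S^2)$ has relative entropy at most $L_0$ with respect to the independent one, by \eqref{eq:mi}. So the entropy inequality gives the first bound in
\begin{equation}\label{eq:overlap}
\E\|u\|^2\le2\rho\alpha+4L_0,\qquad W\le\alpha+k\sqrt{\alpha\,\E\|u\|^2}.
\end{equation}
The second bound is Cauchy--Schwarz, since $v^2$ is supported on $S^2$.

As $X'^2$ and $X^2$ agree outside $S^2$, the middle term of \eqref{eq:three} equals $\E\inp u{X'^2-m^2}-\E\inp u{X^2-m^2}$. Condition on $(S^2,a^2,v^1)$, which determines $u$. For $Y\in\{X,X'\}$ and $s\in\R$, the entropy inequality and the definition of the defect give
\[
s\,\E\inp u{Y^2-m^2}\le\E\,\KL\big(\Law(Y^2_{S^2}\mid S^2,a^2,v^1)\,\|\,P_{S^2,a^2}\big)+\bar\Delta+\frac{cs^2}2\E\|u\|^2.
\]
Without the conditioning on $v^1$, the expected relative entropy would be $0$ for $Y=X$, and $c\alpha/2-\bar\Delta$ for $Y=X'$ by \eqref{eq:klQ}. Conditioning on $v^1$ adds $I(Y^2_{S^2};v^1\mid S^2,a^2)\le I(\omega^2;\omega^1)\le L_0$. In both cases, the first two terms on the right sum to at most $c\alpha/2+L_0$. Optimizing over $s$, we obtain
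\begin{equation}\label{eq:middle}
\E\inp{v^1}{X'^2-X^2}\le2\sqrt{c\,(c\alpha+2L_0)\,\E\|u\|^2}.
\end{equation}

\paragraph{Step 5: conclusion.}
Suppose that $\rho\alpha>L_1$. Then $\alpha>0$, and \eqref{eq:overlap} gives $\E\|u\|^2\le6\rho\alpha$ and $W\le(1+3/k)\alpha$. Insert \eqref{eq:kappa}, \eqref{eq:exchange} and \eqref{eq:middle} in \eqref{eq:three}, and divide by $\alpha$. Using $\rho=k^{-4}$, $k\ge40$ and $c\le3/2$, we get
\begin{align*}
c&\le\frac k{k-1}\sqrt{1+\frac3k}\,\Big(\sqrt{c+2\rho}+\sqrt{2\rho}\Big)+2\sqrt{6\rho c(c+2\rho)}\\
&\le\Big(1+\frac4k\Big)\Big(\sqrt c+\frac3{k^2}\Big)+\frac{12}{k^2}\le\sqrt c+\frac7k.
\end{align*}
But $c-\sqrt c\ge\sqrt c-1\ge\delta/5\ge8/k$, a contradiction. Hence $\rho\alpha\le L_1$. \qed

\section{Proof of Claim \ref{clm:ising}}

Let $R=J^{1/2}$, $c=1+\delta/2$ and $Y=RX+\xi$, where $\xi$ is an independent standard Gaussian vector. Given $Y=y$, the law of $X$ is $\mu_{\theta+Ry,0;b}$, and $T$ is still uniform and independent of $X$. Claim \ref{clm:product} therefore gives
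\begin{equation}\label{eq:avg}
\E\,\Delta_c\big(\mu_{\theta+RY,0;b}^{T,a_T(X)}\big)\le L.
\end{equation}

Fix $T$ and a label $a$ of positive probability. Let $m(y)$ and $\Delta(y)$ be the mean and the defect $\Delta_c$ of $\mu_{\theta+Ry,0;b}^{T,a}$. Both are bounded and continuous in $y$. For $v\in\R^n$, define
\[
\Phi_v(y)=\tfrac12\|y\|^2-\log\sum_{x:\,a_T(x)=a}e^{\inp{\theta+Ry+v}x},\qquad \mathcal I_v=\int e^{-\Phi_v(y)}\,dy.
\]
Given $T$ and $a_T(X)=a$, the density of $Y$ is $\pi=e^{-\Phi_0}/\mathcal I_0$. The mean of $\mu^{T,a}$ is $\E_\pi m$, and its moment generating function at $v$ is $\mathcal I_v/\mathcal I_0$. We bound this ratio by the Pr\'ekopa--Leindler inequality, in the manner of \cite{bl}.

Let $t=\delta^2/4$, and let $d=y'-y$ for arbitrary $y,y'\in\R^n$. The definition of $\Delta(y)$, applied in the direction $Rd+v$, gives
\[
\Phi_v(y')\ge\Phi_0(y)+\inp{\nabla\Phi_0(y)}d+\tfrac12\|d\|^2-\inp v{m(y)}-\tfrac c2\|Rd+v\|^2-\Delta(y).
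\]
By Cauchy--Schwarz,
\[
\|Rd+v\|^2\le\big(\sqrt{1-\delta}\,\|d\|+\|v\|\big)^2\le(1-\delta/2)\big(\|d\|^2+2\|v\|^2/\delta\big).
\]
Note that $c(1-\delta/2)=1-t$. With $\varphi(y)=\inp v{m(y)}+\Delta(y)+\|v\|^2/\delta$, we thus have
\[
\Phi_0(y)+\inp{\nabla\Phi_0(y)}d+\tfrac t2\|d\|^2\le\Phi_v(y')+\varphi(y).
\]
On the other hand $\nabla^2\Phi_0\preceq\Id$, so
\[
\Phi_0(y+td)\le\Phi_0(y)+t\inp{\nabla\Phi_0(y)}d+\tfrac{t^2}2\|d\|^2\le(1-t)\Phi_0(y)+t\varphi(y)+t\Phi_v(y').
\]
The Pr\'ekopa--Leindler inequality, followed by Jensen's inequality, now gives
\[
\mathcal I_0\ge\Big(\int e^{-\Phi_0-\frac t{1-t}\varphi}\Big)^{1-t}\mathcal I_v^{\,t}\ge\mathcal I_0^{1-t}\,e^{-t\E_\pi\varphi}\,\mathcal I_v^{\,t}.
\]
That is, $\log(\mathcal I_v/\mathcal I_0)\le\inp v{\E_\pi m}+\|v\|^2/\delta+\E_\pi\Delta$ for every $v$. Hence $\Delta_{2/\delta}(\mu^{T,a})\le\E_\pi\Delta$. Averaging over $(T,a)$ and using \eqref{eq:avg} finishes the proof. \qed

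\section{Proof of Claim \ref{clm:integrate}}

\paragraph{The estimator.}
We have $\nabla F(y)=B\,\E_{\nu_y}x$, so $\|\nabla F\|\le\sqrt n$ and $0\preceq\nabla^2F\preceq n\,\Id$. Let $\widehat\nabla(y)$ be $B$ times the average of $2n$ fresh oracle samples at $y$. Its bias has norm at most $1/2$, and its total variance is at most $1/2$. Therefore
\begin{equation}\label{eq:oracle}
\E\|\widehat\nabla(y)-\nabla F(y)\|^2\le1,\qquad\|\widehat\nabla(y)\|\le\sqrt n.
\end{equation}
Set $N=8n^2$, $\gamma=1/(25n^3)$ and $l_*=\lceil(2/\gamma)\log(2\sqrt n)\rceil$. For $0\le j<N$ and $y\in\R^n$, define a random vector $\widehat u_j(y)$ as follows. With $s=\sqrt{1-j/N}$ and independent standard Gaussian vectors $\xi_l$, iterate
\begin{equation}\label{eq:langevin}
z_0=0,\qquad z_{l+1}=(1-\gamma)z_l+\gamma s\,\widehat\nabla(y+sz_l)+\sqrt{2\gamma}\,\xi_l.
\end{equation}
Let $\widehat u_j(y)$ be the average of $\widehat\nabla(y+sz_{l_*})$ over $n$ independent runs of \eqref{eq:langevin}.

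Generate a path from $Y_0=0$ by computing $\widehat u_j=\widehat u_j(Y_j)$ and then drawing a Gaussian increment $Y_{j+1}-Y_j$ with mean $\widehat u_j/N$ and covariance $\Id/N$. Give the path the weight
\[
\mathcal W=e^{F(Y_N)}\prod_{j=0}^{N-1}\exp\Big(-\inp{\widehat u_j}{Y_{j+1}-Y_j}+\frac{\|\widehat u_j\|^2}{2N}\Big).
\]
The output $\widehat{\mathcal I}$ is the average of $\lceil1600e^{30+8\Lambda}\rceil$ independent copies of $\mathcal W$. The cost bound and the last sentence of the claim are immediate.

\paragraph{Proof of (a).}
Regard $\widehat u_j$ as a deterministic function of $Y_j$ and an independent random seed, with a separate seed for each $j$. Let $\mathbb Q$ be the joint law of the seeds and the path above. Define a second law $\mathbb P$ as follows. The seeds have the same distribution and are independent of everything else. Draw $X$ with probability $w(x)e^{\|Bx\|^2/2}/\mathcal I$, and then draw independent Gaussian increments with mean $BX/N$ and covariance $\Id/N$.

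With respect to centered increments, the path has density $e^{F(Y_N)}/\mathcal I$ under $\mathbb P$. Under $\mathbb Q$, given the seeds, its density is the reciprocal of the product in $\mathcal W$. Hence $d\mathbb P/d\mathbb Q=\mathcal W/\mathcal I$, which proves (a).

\medskip
From now on, assume the hypotheses of (b) and write $\Delta(y)=\Delta_c(\nu_y)$.

\paragraph{The gradient is nearly a contraction.}
Fix $y$ and let $f(d)=F(y+d)-F(y)-\inp{\nabla F(y)}d$. This function is convex, and
\[
0\le f(d)\le\tfrac c2\|Bd\|^2+\Delta(y)\le\tfrac18\|d\|^2+\Delta(y).
\]
For $p=\nabla f(d)$, convexity gives $\inp p{4p-d}\le f(4p)\le2\|p\|^2+\Delta(y)$. Thus $2\|p\|^2\le\|p\|\|d\|+\Delta(y)\le\|p\|^2+\frac14\|d\|^2+\Delta(y)$, and so
\begin{equation}\label{eq:contract}
\|\nabla F(y+d)-\nabla F(y)\|\le\tfrac12\|d\|+\sqrt{\Delta(y)}\qquad\text{for all }y,d.
\end{equation}
The error term involves only one of the two endpoints.

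\paragraph{Accuracy of the drift.}
Under $\mathbb P$, the law of $X$ given $Y_0,\dots,Y_j$ depends only on $Y_j$, and for $j=N$ it is $\nu_{Y_N}$. Therefore
\[
u_j(Y_j):=\E_{\mathbb P}[BX\mid Y_0,\dots,Y_j]=\E_{\mathbb P}[\nabla F(Y_N)\mid Y_j].
\]
Fix $j<N$ and condition on $Y_j=y$. Then $\zeta=(Y_N-y)/s$ has density proportional to $\exp(-\frac12\|\zeta\|^2+F(y+s\zeta))$. It equals $sBX$ plus an independent standard Gaussian vector, so $\E\|\zeta\|^2\le2n$. Put $\Lambda_{j,y}=\E\,\Delta(y+s\zeta)$. Since $Y_N\sim\pi$ under $\mathbb P$, we have $\E_{\mathbb P}\Lambda_{j,Y_j}\le\Lambda$.

We use the synchronous coupling that is standard for Langevin algorithms (see, e.g., \cite{dm}). Let $\psi(z)=-z+s\nabla F(y+sz)$, which is $n$-Lipschitz. Let $\zeta_t$ be the stationary diffusion $d\zeta_t=\psi(\zeta_t)\,dt+\sqrt2\,d\beta_t$, where $\beta$ is a Brownian motion and each $\zeta_t$ has the law of $\zeta$. Drive \eqref{eq:langevin} by $\sqrt\gamma\,\xi_l=\beta_{(l+1)\gamma}-\beta_{l\gamma}$, and write $\|\cdot\|_{L^2}=(\E\|\cdot\|^2)^{1/2}$. Since $\|\psi(\zeta_t)\|_{L^2}\le3\sqrt n$, for $0\le t\le\gamma$ we have
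\begin{equation}\label{eq:disc}
\|\psi(\zeta_{l\gamma+t})-\psi(\zeta_{l\gamma})\|_{L^2}\le n\big(3\gamma\sqrt n+\sqrt{2\gamma n}\big)\le5n^{3/2}\sqrt\gamma=1.
\end{equation}
Let $e_l=\|z_l-\zeta_{l\gamma}\|_{L^2}$. Apply \eqref{eq:oracle}, and apply \eqref{eq:contract} with base point $y+s\zeta_{l\gamma}$, to get
\begin{equation}\label{eq:graderr}
\big\|\widehat\nabla(y+sz_l)-\nabla F(y+s\zeta_{l\gamma})\big\|_{L^2}\le1+\tfrac12e_l+\sqrt{\Lambda_{j,y}}.
\end{equation}
Subtracting the two evolutions and using \eqref{eq:disc} and \eqref{eq:graderr} gives
\[
e_{l+1}\le(1-\gamma/2)e_l+\gamma\big(2+\sqrt{\Lambda_{j,y}}\big).
\]
As $e_0\le2\sqrt n$, it follows that $e_{l_*}\le5+2\sqrt{\Lambda_{j,y}}$. The mean of $\nabla F(y+s\zeta_{l_*\gamma})$ is $u_j(y)$. So, by \eqref{eq:graderr}, the bias of $\widehat u_j(y)$ has norm at most $\frac72+2\sqrt{\Lambda_{j,y}}$. Its total variance is at most $1$, because it averages $n$ independent vectors of norm at most $\sqrt n$. Averaging over $Y_j$, we conclude that
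\begin{equation}\label{eq:drift}
\E_{\mathbb P}\|\widehat u_j-u_j\|^2\le26+8\Lambda.
\end{equation}

\paragraph{Proof of (b).}
Let $\mathcal G_u$ be the Gaussian law with mean $u/N$ and covariance $\Id/N$. Given the seeds and the past, the $j$-th increment has law $\mathcal G_{\widehat u_j}$ under $\mathbb Q$. Under $\mathbb P$, its law is a mixture $\mathcal M_j$ of the laws $\mathcal G_{BX}$, with mean $u_j/N$. Hence
\[
\KL(\mathcal M_j\|\mathcal G_{\widehat u_j})=\KL(\mathcal M_j\|\mathcal G_{u_j})+\frac{\|\widehat u_j-u_j\|^2}{2N}.
\]
Let $\widetilde X$ be an independent copy of $X$ given the past. Then $\inp{BX-u_j}{B\widetilde X-u_j}$ is centered and at most $4n$ in absolute value. By Jensen's inequality and Hoeffding's lemma,
\[
\KL(\mathcal M_j\|\mathcal G_{u_j})\le\log\int\Big(\frac{d\mathcal M_j}{d\mathcal G_{u_j}}\Big)^2d\mathcal G_{u_j}=\log\E\,e^{\inp{BX-u_j}{B\widetilde X-u_j}/N}\le\frac{8n^2}{N^2}=\frac1N.
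\]
The chain rule and \eqref{eq:drift} now give $\KL(\mathbb P\|\mathbb Q)\le14+4\Lambda$.

We finish with a truncation argument of the kind used in \cite{cd}. Let $\varrho=\mathcal W/\mathcal I$ and $R=e^{30+8\Lambda}$. Since $\E_{\mathbb P}(\log\varrho)_-=\E_{\mathbb Q}\,\varrho(\log\varrho)_-\le1$, we have $\E_{\mathbb P}(\log\varrho)_+\le15+4\Lambda$. Markov's inequality gives $\mathbb P(\varrho\le R)\ge1/2$. So under $\mathbb Q$, the variable $\varrho\mathbf 1[\varrho\le R]$ has mean at least $1/2$ and variance at most $R$. By Chebyshev's inequality, the average of $\lceil1600R\rceil$ copies is at least $1/4$ with probability at least $0.99$. The average of the untruncated copies is no smaller. \qed

\section{Proof of Theorem \ref{thm:constrained}}

Unsatisfiable constraints are detected by \eqref{eq:dp}, and we return $0$ for them. Fixing a prefix of $x$ changes $\theta$ and $b$, multiplies all weights by a known constant, and replaces the coupling matrix by a principal submatrix, which obeys the same spectral bounds. Hence, by Claim \ref{clm:boost}, it suffices to give a constant-factor estimator for all instances with a given $\delta$.

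We use induction along $\delta=1,\frac78,(\frac78)^2,\dots$. For $\delta=1$ we have $J=0$, and \eqref{eq:dp} is exact. Assume the theorem for $\delta$. Let $0\preceq J'\preceq(1-\frac78\delta)\Id$ and $Z=Z(\theta,J';b)>0$, and run Algorithm \ref{alg:stage}. Then $0\preceq J\preceq(1-\delta)\Id$ and $\|B\|^2\le\delta/8$. In particular, $c=2/\delta$ satisfies $c\|B\|^2\le1/4$.

\paragraph{Accuracy.}
Let $F_a,\nu_{a,y},\mathcal I_a,\pi_a$ be the objects of \eqref{eq:F} for the weight $w_a$. Then $\sum_a\mathcal I_a=Z$ and $\nu_{a,y}=\mu^{T,a}_{\theta+By,J;b}$. The latter is a constrained GM over $G^K$ with partition function $e^{F_a(y)}$. The induction hypothesis supplies the sampling oracle. It also supplies all requested values of $e^{F_a}$ within a factor $2$, with total failure probability at most $0.01$ after taking medians. We analyze the algorithm with exact values and account for this factor at the end.

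Draw $X\sim\mu_{\theta,J';b}$ independently of $T$, and let $Y=BX+\xi$ with $\xi$ an independent standard Gaussian vector. Given $Y$, the law of $X$ is $\mu_{\theta+BY,J;b}$. Given $T$, the label of $X$ equals $a$ with probability $\mathcal I_a/Z$, and in that case $Y$ has law $\pi_a$. Put $\Lambda_a=\E_{Y\sim\pi_a}\Delta_c(\nu_{a,Y})$. Claim \ref{clm:ising}, applied conditionally on $Y$, gives
\[
\E_T\sum_a\frac{\mathcal I_a}Z\Lambda_a\le L.
\]
With probability at least $0.9$ over $T$, the sum is at most $10L$. Fix such a $T$, and call $a$ good if $\Lambda_a\le20L$. By Markov's inequality, the good labels have total weight $\sum_{a\text{ good}}\mathcal I_a\ge Z/2$.

By Claim \ref{clm:integrate}(b), the good labels with $\widehat{\mathcal I}_a<\mathcal I_a/4$ have expected total weight at most $Z/100$. With probability at least $0.96$, their weight is at most $Z/4$, and then $\sum_a\widehat{\mathcal I}_a\ge Z/16$. By Claim \ref{clm:integrate}(a), which holds for all labels, $\sum_a\widehat{\mathcal I}_a\le16Z$ with probability at least $15/16$. So the actual output lies in $[Z/32,32Z]$ except with probability at most $0.01+0.1+0.04+1/16<1/4$.

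\paragraph{Running time.}
There are at most $M^K$ labels. Each needs $(2n)^{O(1)}e^{160L}=(2n)^{O(1)}M^{O(\delta^{-9})}$ operations and oracle calls. Each call costs $(2nM^K)^{C'_\delta}$ up to logarithmic factors. After applying Claim \ref{clm:boost} with $R=32$, we may therefore take
\[
C'_{7\delta/8}\le KC'_\delta+O(\delta^{-9}),\qquad K=O(\delta^{-4}).
\]
Any target $\delta$ is passed after $O(\log(2/\delta))$ stages, and each stage multiplies the exponent by at most $(2/\delta)^{O(1)}$. This gives $C'_\delta\le\exp(O(\log^2(2/\delta)))$. \qed

\section{Proof of Theorem \ref{thm:main}}

With probability at least $3/4$, all estimates in Algorithm \ref{alg:outliers} are within a factor $2$. By Claims \ref{clm:positive} and \ref{clm:negative}, its output is then within a factor
\[
R=4e^{1+r_+/8}|\mathcal N|=(n(2+\lambda))^{O(r_++1)}
\]
of $Z(\theta,J)$. The group has order $M=(n(2+\lambda))^{O(r_-)}$. By Theorem \ref{thm:constrained}, the algorithm runs in time $(n(2+\lambda))^{O(r_++1)}(2nM)^{C'_\delta+O(1)}$.

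Fixing a prefix of $x$ changes $\theta$, multiplies the weights by a known constant, replaces $J_0$ by a principal submatrix and deletes columns of $U$ and $V$. The result again satisfies \eqref{eq:split} with the same $\delta$, $\lambda$ and $r_\pm$. The proofs of Claims \ref{clm:positive} and \ref{clm:negative} use $n$ only as an upper bound on $r_\pm$ and on the number of variables, so the same bounds hold for every prefix. Claim \ref{clm:boost} now gives both the estimator and the sampler, with $C_\delta=O(C'_\delta+1)$. \qed

\end{document}
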